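\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\vspace{1.5ex}\noindent\textbf{#1}}
\newcommand{\pf}{\par\vspace{1ex}\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\par}
\begin{document}

\title{\LARGE\bf Decentralized Fuel-Optimal Merging Control for Connected and Automated Vehicles: One Family of Trajectories for a Class of Fuel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a Connected and Automated Vehicle (CAV) that approaches a merging point and minimizes a weighted sum of travel time and fuel, subject to speed-dependent safety constraints and to limits on speed and acceleration. Existing analytical solutions replace fuel by squared acceleration, and the correct fuel model is uncertain. We treat a class of fuel models simultaneously. The fuel rate is a convex function of speed plus a speed-dependent multiple of the positive acceleration, and a gain in speed must not repay its fuel within one reaction time. The preceding vehicle may follow any known trajectory that does not reverse and respects the CAV's upper acceleration limit. We prove that every feasible trajectory can be replaced by an undominated one that has the same merging speed and costs no more under any model in the class. Undominated trajectories obey an explicit control law in which the fuel model does not appear, and they are uniquely determined by their merging time and merging speed. The model therefore affects the optimum only through these two numbers. The reaction-time condition is sharp. Numerical examples show that it holds for a widely used polynomial fuel model over a broad range of time weights.
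\end{abstract}

\section{INTRODUCTION}

Highway merges force drivers to brake and accelerate again, which costs both time and fuel. CAVs can exchange their plans before they reach the merging point, so each of them can choose its trajectory by solving an optimal control problem. The benefit depends on whether the objective of that problem reflects the fuel that is actually burned.

Analytical work on this problem measures energy by the integral of the squared acceleration, as in \cite{Rios2017} for on-ramps and \cite{Malikopoulos2018} for intersections. Xiao and Cassandras \cite{Xiao2018,Xiao2021} added travel time to this objective and imposed a safety distance proportional to speed. Their solution joins unconstrained and safety-constrained arcs recursively. Closed forms for the quadratic cost are given in \cite{Tzortzoglou2026} under speed and acceleration limits, and a related quadratic problem for an electric vehicle behind a leader is solved in \cite{Han2018}.

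The weakness of the quadratic objective is visible in \cite{Xiao2018} itself. Evaluated with the polynomial fuel model of \cite{Kamal2013}, the optimal controller there roughly halves the travel time of human drivers but burns 31\% to 85\% more fuel. The authors leave open which fuel model is accurate and how the objective should be changed, and they postpone the speed and acceleration limits. Fuel objectives were later handled with control barrier functions, at the expense of optimality \cite{Xiao2021b}. In \cite{Hadjigeorgiou2025}, the positive part of the control is minimized numerically, with substantial reported savings, also behind a leading vehicle. Arcs of extreme acceleration and constant speed are familiar from analyses of particular fuel models \cite{He2016,Wan2016}. We are not aware of an exact solution for a fuel objective under the speed-dependent constraint with a general preceding trajectory.

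In this paper, we show that the shape of the solution can be found without deciding on the fuel model. We consider fuel rates $f(v)+r(v)\max\{u,0\}$, where $v$ is the speed, $u$ is the acceleration and $f$ is convex, under the condition that a gain in speed does not repay its fuel within one reaction time. All safety, speed and acceleration constraints are included. The preceding trajectory is arbitrary, provided it is known, does not reverse, and respects the upper acceleration limit. We prove that a single family of trajectories contains an optimum for every such model, and that any other feasible trajectory is beaten by a member of the family under all of these models at once. The members are given by an explicit law and are determined by the merging time and the merging speed, however often the safety constraint becomes active. When the reaction-time condition is reversed, the conclusion can fail. As in \cite{Xiao2018}, optimality refers to each CAV's own problem, given the plans of the vehicles ahead.

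The closest idea in earlier work is the taut string, which minimizes all convex functions of a transmission rate under cumulative constraints \cite{Salehi1998,Zafer2009}. Our comparison of speed profiles level by level is borrowed from there, and our law resembles the target speed rule for traffic signals in \cite{Asadi2011}. The taut-string theory does not apply directly, because the safety constraint here involves the speed itself: by slowing down briefly, a vehicle may get closer to its predecessor and thereby save time. The reaction-time condition is what makes this maneuver unprofitable.

Section II states the model and the class of objectives. Section III derives the solution and examines the assumptions. Section IV gives numerical examples, and Section V concludes.

\section{PROBLEM FORMULATION}

We use the merging model of \cite{Xiao2018}. Two single-lane roads meet at a Merging Point (MP), and each has a Control Zone (CZ) of length $L$ before it. CAVs cross the MP in their order of entry. When CAV $i$ enters, it learns the plans of CAV $i-1$ and of the vehicle $i_p$ directly ahead in its own lane. We fix $i$, omit this index, and measure time from its entry:
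\begin{equation}
\dot x=v,\quad \dot v=u,\quad x(0)=0,\quad v(0)=v^0,\quad x(T)=L .
\end{equation}
The \emph{merging time} $T$ is free, and $v^m:=v(T)$ is the \emph{merging speed}. We identify a trajectory with its speed function $v$ on $[0,T]$.

\head{Objective 1} (Travel time): The first quantity to be minimized is $T$.

\head{Objective 2} (Fuel): With $u^+=\max\{u,0\}$, the second is
\begin{equation}\label{fuel}
\int_0^T\big[f(v)+r(v)u^+\big]\,dt .
\end{equation}
We call the two terms the \emph{cruising fuel} and the \emph{acceleration fuel}. In \cite{Kamal2013}, $f$ is cubic and $r$ is quadratic. The variant in which no fuel at all is used while $u<0$ is treated in Section III-E.

\head{Constraint 1} (Rear-end safety): Let $\varphi>0$ be the reaction time, $\delta$ the standstill distance, and $h(t):=x_{i_p}(t)-\delta$. We require
\begin{equation}\label{safe}
g(t):=h(t)-x(t)-\varphi v(t)\ge0,\qquad t\in[0,T].
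\end{equation}
A speed function is \emph{safe} on an interval if this inequality holds there.

\head{Constraint 2} (Safe merging): With $m(t):=x_{i-1}(t)-\delta$,
\begin{equation}\label{merge}
L+\varphi v^m\le m(T).
\end{equation}
If $i_p$ or $i-1$ is absent, we take $v_{max}(t+\varphi)+1$ for $h$ or $m$.

\head{Constraint 3} (Vehicle limits): With $0<v_{min}<v_{max}$ and $a,b>0$,
\begin{equation}\label{limits}
v(t)\in V:=[v_{min},v_{max}],\qquad -a\le u(t)\le b .
\end{equation}
A trajectory satisfying Constraints 1--3 is \emph{admissible}.

\head{Assumption 1:} The functions $h$ and $m$ are continuous and nondecreasing on $[0,\infty)$. Moreover, $\dot h$ is locally Lipschitz and $\ddot h\le b$ almost everywhere.

\vspace{1ex}
This holds if the vehicles ahead obey (\ref{limits}) and keep their speed after the MP, as in \cite{Xiao2018}. It also allows a predecessor that oscillates or brakes very hard.

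A \emph{model} is a triple $M=(\beta,f,r)$, where $\beta\ge0$ is the weight of time. We write
\begin{equation}
F:=\beta+f,\qquad \Delta(v):=\frac{F(v)}{v}-F'(v),\qquad
J_M:=\int_0^T\big[F(v)+r(v)u^+\big]\,dt .
\end{equation}

\head{Assumption 2:} On $V$, $f$ is convex and continuously differentiable, $r$ is continuous and positive, and
\begin{equation}\label{cond}
\varphi\,\Delta(v)<r(v)\qquad\text{for all }v\in V .
\end{equation}
The class of all such models is denoted by $\mathcal M$.

\vspace{1ex}
To interpret (\ref{cond}), note that driving faster by $dv$ for $\varphi$ seconds lowers the cost of covering a given distance by $\varphi\Delta(v)\,dv$, whereas the gain in speed costs $r(v)\,dv$. For later use, $(F/v)'=-\Delta/v$, and $v\Delta(v)=F(v)-vF'(v)$ is nonincreasing by convexity.

\head{Problem Formulation.} For $M\in\mathcal M$ and a lower semicontinuous terminal cost $\Psi:V\to(-\infty,\infty]$, we seek
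\begin{equation}\label{problem}
\min\ J_M+\Psi(v^m)\quad\text{over admissible trajectories.}
\end{equation}
The choice $\Psi=0$ leaves the merging speed free, as in \cite{Xiao2018}. Other choices prescribe it, or give credit for kinetic energy carried out of the CZ. Since $M$ is uncertain, we compare trajectories under all models together.

\head{Definition 1:} An admissible trajectory \emph{dominates} another if it has the same merging speed, does not merge earlier, and has no larger $J_M$ for every $M\in\mathcal M$, with strictly smaller $J_M$ whenever $f$ is strictly convex. An admissible trajectory is \emph{efficient} if none dominates it.

\section{DECENTRALIZED FRAMEWORK}

Assumption 1 is in force throughout this section. We characterize efficient trajectories by modifying them directly, using two operations.

\emph{Cutting.} For $k\in V$, let
\begin{equation}
(C_kv)(t):=\max\{v^0-at,\ \min\{v(t),k\}\}.
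\end{equation}
If $v$ obeys (\ref{limits}), then $v-(v^0-at)$ is nonnegative and nondecreasing. Hence $C_kv$ starts at $v^0$, obeys (\ref{limits}), and satisfies $C_kv\le v$, so it is safe on $[0,s]$ whenever $v$ is. Where it differs from $v$, we have $k\le C_kv<v$. It increases only where it equals $v$, so it uses no more acceleration fuel.

\emph{Inserting.} Suppose that a modification of an admissible $v$ obeys (\ref{safe}) and (\ref{limits}) up to time $s$, when it has speed $v(s)$ and position $x(s)-d$ with $d\ge0$. Hold this speed for the time $d/v(s)$, and then run the rest of $v$ with that delay. Since $h$ and $m$ are nondecreasing, the result is admissible. It has the same merging speed, and the inserted segment costs $dF(v(s))/v(s)$.

\subsection{Shape of an Efficient Trajectory}

Let $t_0$ be the last time at which $v(t)=v^0-at$. Thus the CAV brakes fully on $[0,t_0]$, which may be a single point.

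\head{Lemma 1:} If $v$ is efficient, then on $[t_0,T]$ it is first nondecreasing and then nonincreasing. Either part may be trivial.

\pf Otherwise there are $t_0<t_1<t_2\le T$ such that
\[
\mu:=\min_{[t_1,t_2]}v<\min\{v(t_1),v(t_2)\}.
\]
Fix $k_0$ strictly between these two numbers, and let $s$ be the first time after $t_1$ with $v(s)=k_0$. The function $A(k):=\int_0^s(v-C_kv)\,dt$ is continuous on $[k_0,v_{max}]$ and vanishes at $v_{max}$. It is positive at $k_0$, because $v(t_1)>\max\{k_0,v^0-at_1\}$.

For $\kappa=\mu+\varepsilon\in(\mu,k_0)$, let $s'$ be the last time in $[s,t_2]$ with $v(s')=\kappa$, and set $B:=\int_s^{s'}(\kappa-v)^+dt$. For small $\varepsilon$ there is $k\ge k_0$ with $A(k)=B+\varphi\varepsilon$. Replace $v$ by $C_kv$ on $[0,s]$ and by $\max\{v,\kappa\}$ on $[s,s']$. On $[s,s']$ the new position is at least $\varphi\varepsilon$ behind the old one and the new speed is at most $\varepsilon$ higher, so (\ref{safe}) holds. At $s'$ the distance lost is exactly $\varphi\varepsilon$, and we insert it there.

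Let $M\in\mathcal M$. Lowered speeds remain at least $\kappa$ and raised speeds equal $\kappa$. By convexity, $\int_0^{s'}F\,dt$ changes by at most $F'(\kappa)(B-A(k))=-\varphi\varepsilon F'(\kappa)$. The insertion adds $\varphi\varepsilon F(\kappa)/\kappa$, and at least one climb from $\mu$ to $\kappa$ has been removed. Therefore $J_M$ changes by at most
\[
\varphi\varepsilon\Delta(\kappa)-\int_\mu^\kappa r(j)\,dj .
\]
This is negative if $\Delta(\kappa)\le0$. If $\Delta(\kappa)>0$, then $\Delta(j)\ge\Delta(\kappa)$ for $j\le\kappa$, and it is negative by (\ref{cond}). The modification does not depend on $M$, so it dominates $v$, a contradiction.\done

\vspace{1ex}
For efficient $v$, let $c:=\max_{[t_0,T]}v$, and let $\tau$ be the last time in $[t_0,T]$ with $v(\tau)=c$. In particular, $v<c$ on $(\tau,T]$.

\head{Lemma 2:} If $v$ is efficient and $\tau<T$, then $v$ is nonincreasing on $[(\tau-\varphi)^+,T]$.

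\pf If $v(t_0)=c$, then $v$ is nonincreasing everywhere. Otherwise we must show that the interval of $[t_0,T]$ on which $v=c$ has length at least $\varphi$. Suppose not, and let $\ell(j)$ be the length of $\{t\in[t_0,T]:v(t)>j\}$. We can choose $\kappa$ with $\max\{v(t_0),v^m\}<\kappa<c$ and $\ell(\kappa)c/\kappa<\varphi$. Replace $v$ by $\min\{v,\kappa\}$ on $[t_0,T]$, and insert the lost distance $\int_\kappa^c\ell(j)\,dj$ at the last time at which $v=\kappa$.

For $M\in\mathcal M$, this saves acceleration fuel $I:=\int_\kappa^cr(j)\,dj$ and changes $\int F\,dt$ by $\int_\kappa^c\ell(j)\,[F(\kappa)/\kappa-F'(j)]\,dj$. By (\ref{cond}),
\[
\frac{F(\kappa)}{\kappa}-F'(j)=\Delta(j)+\int_\kappa^j\frac{\Delta(j')}{j'}\,dj'\le\frac{r(j)}{\varphi}+\frac{I}{\varphi\kappa}.
\]
The change in $\int F\,dt$ is thus at most $\ell(\kappa)cI/(\varphi\kappa)<I$, and $v$ is dominated.\done

\subsection{Optimal Control on $[0,\tau]$}

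The highest constant speed that is safe from position $z$ at time $t$ until time $\sigma$ is
\begin{equation}
w_\sigma(t,z):=\min_{t\le s\le\sigma}\frac{h(s)-z}{s-t+\varphi}.
\end{equation}
For a \emph{cap} $\gamma\in V$, let $z_{\sigma,\gamma}$ solve, on $[0,\sigma]$,
\begin{equation}\label{ode}
\dot z=\max\big\{v^0-at,\ \min\{v^0+bt,\ \gamma,\ w_\sigma(t,z)\}\big\},\qquad z(0)=0 .
\end{equation}
The right side is jointly continuous, and it is nonincreasing and $1/\varphi$-Lipschitz in $z$. Hence the solution is unique and depends continuously on $(\sigma,\gamma)$.

We call a speed function \emph{V-shaped} if it equals $v^0-at$ on an initial interval, possibly trivial, and is nondecreasing afterwards. The bound $\ddot z\le b$ in the next lemma extends the observation in \cite[Theorem 3]{Xiao2018} that a safety-constrained arc inherits the predecessor's acceleration limits.

\head{Lemma 3:} Suppose that some speed function starting at $v^0$ and obeying (\ref{limits}) is safe on $[0,\sigma]$, and let $z=z_{\sigma,\gamma}$.

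$(i)$ The speed $\dot z$ is V-shaped, safe, and obeys (\ref{limits}). Almost everywhere that (\ref{safe}) is strict, $\ddot z\in\{-a,0,b\}$.

$(ii)$ Let $y(0)=0$, and let $\dot y$ be V-shaped, safe, obey (\ref{limits}) and satisfy $\dot y\le\max\{v^0-at,\gamma\}$ on $[0,\sigma]$. Then $y\le z$.

\pf $(i)$ The slowest speed function, $\max\{v^0-at,v_{min}\}$, is safe on $[0,\sigma]$. Let $W(t):=w_\sigma(t,z(t))$, and let $t_z$ be the first time with $v^0-at\le\min\{\gamma,W(t)\}$, or $\sigma$ if there is none. On $[0,t_z]$ we have $\dot z=v^0-at$. Safety of the slowest speed function shows that $v^0-at_z\ge v_{min}$ and that $z$ is safe on $[0,t_z]$.

From $t_z$ on, consider the equation
\begin{equation}\label{ode2}
\dot z=\min\{v^0+bt,\ \gamma,\ w_\sigma(t,z)\}.
\end{equation}
Along its solution, each $W_s(t):=(h(s)-z(t))/(s-t+\varphi)$ satisfies, for $t\le s\le\sigma$,
\begin{equation}\label{Ws}
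\dot W_s=\frac{W_s-\dot z}{s-t+\varphi}\ge0 .
\end{equation}
So $w_\sigma(t,z(t))$ and $\dot z$ are nondecreasing, and this solution also solves (\ref{ode}). Thus $\dot z$ is V-shaped with values in $V$. It is safe because $\dot z\le W_t(t)$. It is Lipschitz because $W$ is a minimum of uniformly Lipschitz functions, as one sees by writing $s=t+\theta(\sigma-t)$.

It remains to bound $\ddot z$ on $(t_z,\sigma)$. Let $g=h-z-\varphi\dot z$ and $q=\dot h-\dot z$, so that $\dot g=q-\varphi\ddot z$. Where $g>0$, the function $\dot z$ touches from below one of $v^0+bt$, $\gamma$, or $W_s$ with $s>t$. By (\ref{Ws}), $\ddot z\in\{0,b\}$ at almost all such times. Almost everywhere on $\{g=0\}$ we have $\ddot z=q/\varphi$.

Suppose that $g(t^*)=0$ and $q(t^*)>\varphi b$ for some $t^*>t_z$. Let $(t',t^*]$ be the largest subinterval of $(t_z,t^*]$ ending at $t^*$ on which $q>\varphi b$. There $\dot g\ge0$, so $g\equiv0$. Hence $\ddot z>b$ and $\dot q=\ddot h-\ddot z<0$ on this interval. It follows that $q(t')>\varphi b$, so $t'=t_z$. If $t_z=0$, this contradicts $\dot z\le v^0+bt$. If $t_z>0$, then $g(t_z)=0$ and $\dot g=q+\varphi a>0$ just before $t_z$, which contradicts safety. Therefore $\ddot z\le b$.

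$(ii)$ After the initial braking of $y$, for $t\le s\le\sigma$,
\[
y(t)+\dot y(t)(s-t+\varphi)\le y(s)+\varphi\dot y(s)\le h(s),
\]
so $\dot y\le w_\sigma(t,y)$. Thus $\dot y$ never exceeds the right side of (\ref{ode}) evaluated at $y$. Since that side is nonincreasing in the position, $y-z$ cannot increase while it is positive. Hence $y\le z$.\done

\head{Lemma 4:} Let $v$ be efficient, $\sigma\in[\tau,T]$ and $\gamma\in[v_{min},v(\sigma)]$. Define
\begin{equation}\label{join}
\tilde v(t):=\max\{\dot z_{\sigma,\gamma}(t),\ v(\sigma)-b(\sigma-t)\},\qquad t\in[0,\sigma].
\end{equation}
If $\int_0^\sigma\tilde v\,dt=x(\sigma)$, then $\tilde v=v$ on $[0,\sigma]$.

\pf Write $z=z_{\sigma,\gamma}$. By Lemma 3, $\tilde v$ is V-shaped, obeys (\ref{limits}), starts at $v^0$ and ends at $v(\sigma)$. It equals $\dot z$ up to some time and has slope $b$ afterwards. On this last piece the safety margin is concave, since $\ddot h\le b$, and it is nonnegative at both ends. So $\tilde v$, followed by $v$ on $[\sigma,T]$, is admissible.

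We claim that, with integrals over $[0,\sigma]$,
\begin{equation}\label{order}
\int(\tilde v-j)^+dt\le\int(v-j)^+dt\qquad\text{for every }j .
\end{equation}
Both $v^0-at$ and $v(\sigma)-b(\sigma-t)$ are lower bounds for $v$, so $\tilde v\le\max\{v,\gamma\}$. This gives (\ref{order}) for $j\ge\gamma$.

Now let $j<\gamma$. Since $\int\tilde v=\int v$ and $\tilde v\ge\dot z$, it suffices to show $\int(j-\dot z)^+\le\int(j-v)^+$. Put $\dot y=C_\gamma v$ and $y(0)=0$. This speed is V-shaped on $[0,\sigma]$, because $v\ge\gamma$ on $[\tau,\sigma]$. By Lemma 3, $y\le z$. If $\{\dot z<j\}$ is nonempty, it is an interval with endpoints $s_1<s_2$, and $\dot z=v^0-at\le\dot y$ on $[0,s_1]$. Hence $z(s_1)\le y(s_1)$ and
\[
\int(j-\dot z)^+dt=\int_{s_1}^{s_2}(j-\dot z)\,dt\le\int_{s_1}^{s_2}(j-\dot y)\,dt\le\int(j-v)^+dt .
\]
This proves (\ref{order}).

A convex $F$ is an affine function plus an integral of the functions $(\cdot-j)^+$ against a nonnegative measure. Thus $\int F(\tilde v)\le\int F(v)$. The claim also gives $\min\tilde v\ge\min v$ on $[0,\sigma]$. The acceleration fuel of $\tilde v$ equals $\int_{\min\tilde v}^{v(\sigma)}r$, and that of $v$ is at least $\int_{\min v}^{v(\sigma)}r$. So no $J_M$ increases.

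If (\ref{order}) is strict for some $j$, it is strict on an interval, and $J_M$ decreases for every strictly convex $f$. Since $v$ is efficient, equality holds for all $j$. Equality at $j=\gamma$ gives $\max\{\tilde v,\gamma\}=\max\{v,\gamma\}$. Equality for all $j$ means that $\tilde v$ and $v$ spend the same time in every range of speeds, and then so do $C_\gamma\tilde v$ and $C_\gamma v$. A V-shaped function is determined by these times: its minimum fixes the initial braking, and the remainder is nondecreasing. Hence $C_\gamma\tilde v=C_\gamma v$, so $\min\{\tilde v,\gamma\}=\min\{v,\gamma\}$, and $\tilde v=v$.\done

\head{Lemma 5:} Let $v$ be efficient. There is $\gamma\le v(\tau)$ in $V$ such that, on $[0,\tau]$,
\begin{equation}\label{rise}
v(t)=\begin{cases}\dot z_{\tau,\gamma}(t), & \text{if }\tau<T,\\[2pt]
\max\{\dot z_{T,\gamma}(t),\ v^m-b(T-t)\}, & \text{if }\tau=T.\end{cases}
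\end{equation}
If $\tau<T$, then $\gamma=v(\tau)$.

\pf Let $D(\sigma,\gamma):=\int_0^\sigma\tilde v\,dt-x(\sigma)$, with $\tilde v$ as in (\ref{join}). Move $(\sigma,\gamma)$ along the curve $(\sigma,v(\sigma))$ from $\sigma=\tau$ to $\sigma=T$, and then lower $\gamma$ from $v^m$ to $v_{min}$ with $\sigma=T$. At the start, Lemma 3$(ii)$ gives $z_{\tau,c}(\tau)\ge x(\tau)$, so $D\ge0$. At the end, $\tilde v\le v$, so $D\le0$. By continuity $D$ vanishes somewhere, and there $v=\tilde v$ on $[0,\sigma]$ by Lemma 4.

Then $v$ is V-shaped on $[0,\sigma]$, which forces $\sigma=\tau$. This proves the case $\tau=T$. If $\tau<T$, the zero is at the starting point, so $\gamma=c$. In that case $\tilde v\ge\dot z_{\tau,c}$ and $\int_0^\tau\tilde v\,dt=x(\tau)\le z_{\tau,c}(\tau)$, which gives $\tilde v=\dot z_{\tau,c}$.\done

\subsection{Optimal Control on $[\tau,T]$}

We first show that, as seen backward from the MP, the speed in this phase cannot be raised.

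\head{Lemma 6:} Let $v$ be efficient and $\tau<s<T$. Let $\bar v\ge v$ be nonincreasing and $a$-Lipschitz on $[s,T]$, with $\bar v(s)=v(s)$, $\bar v(T)=v^m$, and
\begin{equation}\label{back}
L-\int_t^T\bar v\,dt'+\varphi\bar v(t)\le h(t),\qquad t\in[s,T].
\end{equation}
Then $\bar v=v$ on $[s,T]$.

\pf Suppose not. The hypotheses also hold for $v+\theta(\bar v-v)$ with $0<\theta\le1$, so we may assume that $B:=\int_s^T(\bar v-v)\,dt>0$ is as small as we wish. The function $A(k)=\int_0^s(v-C_kv)\,dt$ vanishes at $v_{max}$. It is positive at $k=v(s)$, because $v>\max\{v(s),v^0-at\}$ just after $\tau$. Choose $k\ge v(s)$ with $A(k)=B$, and use $C_kv$ on $[0,s]$ and $\bar v$ on $[s,T]$.

This trajectory reaches $L$ at time $T$, and it is admissible by (\ref{back}). It uses no more acceleration fuel. Lowered speeds remain at least $v(s)$ and raised speeds remain at most $v(s)$. Hence $\int F\,dt$ changes by at most $F'(v(s))(B-A(k))=0$, and strictly decreases if $f$ is strictly convex. So $v$ is dominated, a contradiction.\done

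\vspace{1ex}
The highest speed at $(t,x)$ from which constant deceleration $a$ is safe until $T$ is
\begin{equation}
\Omega(t,x):=\min_{0\le\theta\le T-t}\frac{h(t+\theta)-x+a\theta(\varphi+\theta/2)}{\varphi+\theta}.
\end{equation}

\head{Lemma 7:} Let $v$ be efficient with $\tau<T$. Then, for $t\in[\tau,T]$,
\begin{equation}\label{fall}
v(t)=\min\Big\{v^m+a(T-t),\ \min_{\tau\le s\le t}\Omega(s,x(s))\Big\}.
\end{equation}
Almost everywhere in $[\tau,T]$ that $g>0$, we have $u\in\{0,-a\}$.

\pf Let $(s_1,s_2)$ be a component of $\{t\in(\tau,T):g(t)>0\}$, and let $s_1<p<p'<s_2$. On $[p,p']$ the function $\psi(t)=\min\{v(p),\,v(p')+a(p'-t)\}$ is at least $v$, with equality at both ends. Since $g$ has a positive minimum on $[p,p']$, the function equal to $v+\theta(\psi-v)$ on $[p,p']$ and to $v$ on $[p',T]$ satisfies (\ref{back}) for small $\theta>0$. Lemma 6 gives $v=\psi$. Letting $p\to s_1$ and $p'\to s_2$, we find that on $(s_1,s_2)$ the speed is first constant and then has slope $-a$.

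Every admissible trajectory satisfies $v(t)\le v^m+a(T-t)$ and $v(s)\le\Omega(s,x(s))$. As $v$ is nonincreasing on $[\tau,T]$, it does not exceed the right side of (\ref{fall}).

Conversely, take $t\in(\tau,T)$, and let $s\in(\tau,t]$ be the first time after $\tau$ with $v(s)=v(t)$. If $g(s)=0$, the choice $\theta=0$ gives $\Omega(s,x(s))\le v(t)$. Otherwise $s$ lies in a component $(s_1,s_2)$, beyond its constant part. Then $v$ has slope $-a$ on $[s,s_2]$, and $t=s$. If $s_2=T$, we get $v(t)=v^m+a(T-t)$. If $s_2<T$, then $g(s_2)=0$, and $\theta=s_2-s$ gives $\Omega(s,x(s))\le v(t)$. Continuity extends (\ref{fall}) to $t=\tau$ and $t=T$.\done

\subsection{The Complete Solution}

Lemmas 1--7 lead to the main result.

\head{Theorem 1:} Under Assumption 1:

$(i)$ Every admissible trajectory is either efficient or dominated by an efficient one.

$(ii)$ Every efficient trajectory is given, for some $\tau\in[0,T]$ and $\gamma\in V$, by (\ref{rise}) on $[0,\tau]$ and, if $\tau<T$, by (\ref{fall}) on $[\tau,T]$. In particular, $u\in\{-a,0,b\}$ almost everywhere that (\ref{safe}) is strict.

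$(iii)$ Two efficient trajectories with the same merging time and the same merging speed are identical.

\pf $(i)$ Admissible trajectories have $T\le L/v_{min}$. Extend each of them at constant speed to this time. By the Arzel\`a--Ascoli theorem, they form a compact set under convergence of $T$ and uniform convergence of $v$. Every $J_M$ is lower semicontinuous on this set, because the acceleration fuel is the positive variation of $R(v(\cdot))$, where $R'=r$.

Suppose that $\hat v$ dominates $v$. Consider the admissible trajectories that have the same merging speed as $\hat v$, do not merge earlier, and cost no more under every $M\in\mathcal M$. They form a nonempty compact set, and all of them dominate $v$. Minimize $J_M$ over this set for $M=(0,v^2,1)\in\mathcal M$. A trajectory dominating the minimizer would belong to the set and have smaller cost. So the minimizer is efficient.

$(ii)$ This follows from Lemmas 3, 5 and 7.

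$(iii)$ Let $v$ and $\hat v$ be two such trajectories, with $\tau$ and $\hat\tau$ as defined after Lemma 1, and let $\sigma=\max\{\tau,\hat\tau\}$. We first show that they agree on $[\sigma,T]$. Otherwise, by symmetry, we may suppose that $\hat v(t_1)>v(t_1)$ for some $t_1\in(\sigma,T)$. Choose $k$ with $v(t_1)<k<\min\{v(\tau),\hat v(t_1)\}$. There are $s\in(\tau,t_1)$ and $t_2\in(t_1,T)$ with $v(s)=\hat v(t_2)=k$. Define
\[
\bar v=k\ \text{ on }[s,t_2],\qquad \bar v=\max\{v,\hat v\}\ \text{ on }[t_2,T].
\]
This function is nonincreasing and $a$-Lipschitz. It is at least $v$ and agrees with $v$ at $s$ and $T$, but not at $t_1$. Let $Y(t)$ be the left side of (\ref{back}). We check $Y\le h$ in three cases.

\emph{Case 1}: $t\ge t_2$. The position $L-\int_t^T\bar v$ is at most $\min\{x(t),\hat x(t)\}$, and $\bar v(t)$ equals $v(t)$ or $\hat v(t)$. So $Y(t)\le h(t)$.

\emph{Case 2}: $s\le t\le t_2-\varphi$. Since $v$ is nonincreasing on $[t,t_2]$,
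\[
Y(t)-x(t)-\varphi v(t)\le\varphi\,(k-v(t))-\int_t^{t_2}(k-v)\,dt'\le0 .
\]

\emph{Case 3}: $s\le t<t_2$ and $t>t_2-\varphi$. Then $t>\hat\tau-\varphi$, so $\hat v$ is nonincreasing on $[t,t_2]$ by Lemma 2. Hence
\[
Y(t)-\hat x(t)-\varphi\hat v(t)\le\int_t^{t_2}(\hat v-k)\,dt'-\varphi\,(\hat v(t)-k)\le0 .
\]

Thus (\ref{back}) holds, contradicting Lemma 6. It follows that the two trajectories have the same position and speed at $\sigma$. Say $\sigma=\hat\tau$. By Lemma 5, $\hat v$ has the form (\ref{join}) on $[0,\sigma]$ for some $\gamma\le v(\sigma)$, and its integral is $x(\sigma)$. Lemma 4, applied to $v$, gives $v=\hat v$ on $[0,\sigma]$.\done

\head{Corollary 1:} Under Assumptions 1--2, if some admissible trajectory has finite cost, then (\ref{problem}) has an efficient minimizer. If $f$ is strictly convex, every minimizer is efficient. Consequently, minimizers for two different models in $\mathcal M$ with strictly convex $f$, and for any two terminal costs, coincide whenever their merging times and merging speeds do.

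\pf A minimizer exists by compactness and lower semicontinuity. Domination preserves $\Psi(v^m)$, so the claims follow from Theorem 1.\done

\head{Remark 1:} In words, the CAV first adjusts its speed at the full rate. It then drives at the highest speed, up to $\gamma$, that it could safely hold until $\tau$. If $\tau<T$, it afterwards holds its speed and brakes only when it must. If $\tau=T$, it may finish with full acceleration. Given $x(\tau)$, equation (\ref{fall}) has a unique solution by Gronwall's inequality, since $\Omega$ is Lipschitz in $x$. The parameters satisfy $x(T)=L$ and
\begin{equation}
\tau=T\qquad\text{or}\qquad\gamma=\min\{v^m+a(T-\tau),\ \Omega(\tau,z_{\tau,\gamma}(\tau))\}.
\end{equation}
So (\ref{problem}) reduces to a search over $(T,v^m)$ and the admissible roots $(\tau,\gamma)$ of two scalar equations, regardless of the number of safety-constrained arcs. We do not claim that this reduced problem is convex. The resulting trajectory, continued at constant speed, satisfies Assumption 1 for the CAVs behind. The solution therefore applies to each CAV in turn, each with its own model, as long as its problem is feasible.

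\head{Remark 2:} The dominating trajectory in Theorem 1$(i)$ may merge later, but the delay is controlled. The models $(1,0,\rho\varphi/v)$ with $\rho>1$ belong to $\mathcal M$. Letting $\rho\downarrow1$ shows that the delay is at most $\varphi$ times the reduction in $\int u^+/v\,dt$.

\vspace{1ex}
If CAVs are required to merge at the speed limit, the search disappears. Let $v_e$ be an \emph{economical speed}, that is, a minimizer of $F(v)/v$ on $V$. For $\gamma\in V$, let $x_\gamma$ follow $z_{L/v_{min},\gamma}$ and switch to full acceleration so as to reach $L$ at speed $v_{max}$. Let $T_\gamma$ be its merging time.

\head{Theorem 2:} Let Assumptions 1--2 hold, let $v^m=v_{max}$ be prescribed and attainable, and let $v^0\le v_e$. Suppose that $\dot h=v_{max}$ whenever $h\ge L$, as is the case when $i_p$ merges at $v_{max}$ and keeps this speed. Then $x_\gamma$ solves (\ref{problem}) for the largest $\gamma\le v_e$ such that
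\begin{equation}\label{term}
L+\varphi v_{max}\le\min\{h(T_\gamma),m(T_\gamma)\}.
\end{equation}

\pf Put $\sigma=L/v_{min}$. An admissible trajectory continued at $v_{max}$ stays safe, so Lemma 3 applies on $[0,\sigma]$. An efficient trajectory with $v^m=v_{max}$ has $\tau=T$. For $s>T$, the ratio in $w_\sigma$ lies between its value at $s=T$ and $v_{max}$. Hence $z_{T,\gamma}=z_{\sigma,\gamma}$ on $[0,T]$, and by Corollary 1 some $x_\gamma$ is optimal. By the concavity argument in Lemma 4, $x_\gamma$ is admissible exactly when (\ref{term}) holds.

By (\ref{ode2}) and (\ref{Ws}), $z_{\sigma,\gamma}$ agrees with $z_{\sigma,v_{max}}$ until the latter's speed rises to $\gamma$, and then keeps this speed. If $\gamma$ is below the minimum of that speed, it brakes to $\gamma$ and keeps it. Let $\zeta(\xi)$ be the speed of $z_{\sigma,v_{max}}$ at position $\xi$. The speed of $x_\gamma$ at $\xi$ is then
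\[
\nu_\gamma(\xi)=\max\Big\{\sqrt{((v^0)^2-2a\xi)^+},\ \min\{\gamma,\zeta(\xi)\},\ \sqrt{(v_{max}^2-2b(L-\xi))^+}\Big\}.
\]
So $T_\gamma$ is continuous and nonincreasing, and (\ref{term}) holds on a closed interval of caps starting at $v_{min}$. The cost is
\[
\int_0^L\frac{F(\nu_\gamma)}{\nu_\gamma}\,d\xi+\int_{\min\nu_\gamma}^{v_{max}}r(j)\,dj .
\]
The function $F(v)/v$ is nonincreasing below $v_e$ and nondecreasing above it. Raising $\gamma$ up to $v_e$ therefore increases neither term. Raising it beyond $v_e\ge v^0$ does not decrease the first term and leaves the second unchanged.\done

\subsection{The Reaction-Time Condition and Fuel Cut-Off}

The constant in (\ref{cond}) cannot be improved. Since the speed limit is a parameter of the road, the next theorem applies to any speed at which (\ref{cond}) is reversed.

\head{Theorem 3:} Let $M$ satisfy Assumption 2 except for (\ref{cond}), and suppose that $\varphi\Delta(v_{max})>r(v_{max})$. There are $L$, $v^0$, and $h,m$ satisfying Assumption 1, such that with $\Psi=0$ no minimizer of (\ref{problem}) has the shape in Lemma 1. In particular, no minimizer is efficient.

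\pf Write $U=v_{max}$, $\Delta_U=\Delta(U)$ and $r_U=r(U)$. For $s>0$, put $n=1+s/\varphi$. Choose $s$ large, and then $\eta\in(0,s)$ small, so that
\begin{equation}\label{gap}
\Delta_U\,s>r_U(1+n)+2\eta n\Delta_U .
\end{equation}
Let $L=2Us$ and $v^0=U-\varepsilon$, let (\ref{merge}) be inactive, and set
\[
h(t)=U(t+\varphi)+\varepsilon(s+\varphi)\big[(t-s)^2/\eta^2-1\big].
\]
Assumption 1 holds for small $\varepsilon$, and $h(s)=v^0(s+\varphi)$. By convexity, every admissible trajectory satisfies
\begin{equation}\label{tangent}
\int_0^TF(v)\,dt\ge\frac{LF(U)}{U}+\Delta_U\int_0^T(U-v)\,dt .
\end{equation}

Let $v$ have the shape in Lemma 1. If $x(s)\le v^0s$, the last integral is at least $\varepsilon s$. Otherwise $v$ exceeds $v^0$ before time $s$, while (\ref{safe}) gives $v(s)<v^0$. Then $v<v^0$ on $[s,T]$, and $T\ge2s$, so that integral is again at least $\varepsilon s$. Hence $J_M\ge LF(U)/U+\varepsilon\Delta_Us$.

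Now accelerate to $U$, brake so as to have speed $U-\varepsilon n$ on $[s-\eta,s+\eta]$, and return to $U$, always at the full rate. For small $\varepsilon$ this is admissible: $x+\varphi v\le U(t+\varphi)-\varepsilon(s+\varphi)\le h$ on that interval, and $h\ge U(t+\varphi)$ outside it. For this trajectory (\ref{tangent}) is an equality up to $o(\varepsilon)$, so
\[
J_M=LF(U)/U+\varepsilon\big[2\eta n\Delta_U+r_U(1+n)\big]+o(\varepsilon).
\]
By (\ref{gap}), this is strictly smaller for small $\varepsilon$.\done

\vspace{1ex}
In the simulations of \cite{Xiao2018}, the fuel rate is $f(v)+r(v)u$ for $u\ge0$ and zero for $u<0$. Let $J^\circ$ be $\beta T$ plus this fuel. Such a model rewards rapid alternation of acceleration and gliding, as in the pulse-and-glide strategies of \cite{Li2012}. Its infimum can still be obtained from Theorem 1.

\head{Proposition 1:} Let $f\ge0$ be continuous and $\tilde M=(\beta,0,r+f/b)\in\mathcal M$. If an efficient minimizer of (\ref{problem}) for $\tilde M$ stays above $v_{min}$, then its cost equals the infimum of $J^\circ+\Psi(v^m)$, and it is the uniform limit of a minimizing sequence.

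\pf Since $u\le b$, we have $J^\circ\ge J_{\tilde M}$ for every admissible trajectory. Let $v$ be the minimizer, and divide $[0,T]$ into $n$ equal cells $[t_j,t_{j+1}]$. On each cell put
\[
v_n(t)=\max\Big\{\min_{t_j\le s\le t}\big[v(s)-(t-s)/n\big],\ v(t_{j+1})-b(t_{j+1}-t)\Big\}.
\]
For large $n$, $v_n$ obeys (\ref{limits}), agrees with $v$ at the nodes, and satisfies $0\le v-v_n=O(1/n)$. On each cell it first decreases strictly, using no fuel, and then rises at rate $b$, using $r+f/b$ per unit of speed gained. The rise starts no lower than $\min_{[t_j,t_{j+1}]}v-T/n^2$. The total fuel is therefore at most $\int(r+f/b)u^+dt+O(1/n)$. Inserting the lost distance at the end costs $O(1/n)$ and preserves $v^m$.\done

\section{NUMERICAL EXAMPLES}

We use the parameters of \cite{Xiao2018}: $L=400$\,m, $\varphi=1.8$\,s, $V=[10,30]$\,m/s and $a=b=3.924$\,m/s$^2$. The polynomials of \cite{Kamal2013}, with fuel in mL, are
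\begin{align*}
f(v)&=0.1569+0.0245v\pm7.415\cdot10^{-4}v^2+5.975\cdot10^{-5}v^3,\\
r(v)&=0.07224+0.09681v+1.075\cdot10^{-3}v^2 .
\end{align*}
Both signs of the quadratic term of $f$ are in use, and what follows holds for either.

\head{Range of validity.} The function $f$ is strictly convex on $V$. Condition (\ref{cond}) reads $vr(v)>\varphi(\beta+f-vf')$. The left side increases with $v$ and the right side decreases, so it suffices to check $v=10$. The condition holds for all $\beta\le6.2$\,mL/s, that is, whenever an hour is valued at up to 22 liters of fuel. The same range is valid for $\tilde M$ in Proposition 1. The economical speed already equals the speed limit for $\beta\ge3.8$\,mL/s. Theorem 2 therefore gives one and the same trajectory for all $\beta\in[3.8,6.2]$.

\head{Safety constraint not active.} For $v^0=20$\,m/s and time weight $8/3$, the quadratic optimum of \cite{Xiao2018} is $u(t)=\frac4{45}(15-t)$, with $T=15$\,s and $v^m=30$\,m/s. By Theorem 1, it is dominated. It uses $31.7$\,mL of acceleration fuel. The law (\ref{rise}) with $\tau=T=15$\,s and $\gamma=v^m=27.09$\,m/s accelerates for $1.81$\,s and then cruises. It arrives at the same time and uses $20.9$\,mL of acceleration fuel. It also uses less cruising fuel, by convexity, since it is faster only at speeds up to $\gamma$ and slower only at speed $\gamma$. The saving in acceleration fuel comes from the lower merging speed, and $\Psi$ determines whether that exchange is worthwhile.

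\head{Safety constraint active.} Let $v^0=20$\,m/s and $h(t)=48.5+15t+t^2/2$, which describes a slower predecessor that is accelerating. For $\tau>5$\,s, we have $w_\tau(0,0)=20$\,m/s, attained at $s=5$\,s. Under (\ref{ode}) with $\gamma\ge20$\,m/s, the CAV neither brakes nor accelerates until $t=5$\,s, when it reaches the safety boundary with its predecessor's speed. It then follows
\[
v(t)=13.2+t+1.8\,e^{-(t-5)/1.8}
\]
until it reaches the cap $\gamma$. No fuel coefficient enters this calculation.

\section{CONCLUSIONS}

We have characterized the time- and fuel-optimal trajectory of a merging CAV under speed-dependent safety constraints and limits on speed and acceleration. The result covers all fuel rates $f(v)+r(v)u^+$ with convex $f$ that satisfy the sharp condition (\ref{cond}), and all known predecessor trajectories satisfying Assumption 1. Within this class, the fuel model determines when and how fast the CAV merges, and these two numbers determine the rest of its trajectory. Several questions remain open. They include fuel models with coasting under drag or with terms nonlinear in the acceleration, predecessors that can out-accelerate the CAV, and the joint optimization of all vehicles.

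\end{document}
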